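# A short proof of mixed strategy Nash equilibrium for crowd navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian Recursive Nash Equilibrium (BRNE) algorithm of Sun et al. (2024) plans a robot's motion in a crowd by reweighting each agent's distribution of trajectories in turn. Their main theorem states that the iterates converge, as measured by a potential function, to a limit point that is a global mixed strategy Nash equilibrium. We give a one-page proof. A single identity shows that every update lowers the potential and that all weights stay below one constant. That bound lets us pass to the limit in the update formula itself. The proof treats any number of agents at once, uses no calculus of variations, and needs no topology on trajectories. It also constructs the limit point, whose existence the original argument assumes.

## 1 Introduction

A robot crossing a crowd has to anticipate how pedestrians will make room for it. Sun et al. (2024) model this as a game in which every agent picks a distribution of trajectories, paying for collision risk and for departing from a nominal plan. Their algorithm, BRNE, lets the agents take turns applying Bayes' rule. Their Theorem 1 links this procedure to a Nash equilibrium of the game.

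The link has two parts. The first is that a potential function decreases along the iterations. The second is that the iterates have a limit point, that this point is an equilibrium, and that the potential converges to its value there. The second part is the delicate one, because trajectory space is infinite-dimensional and the risk may be discontinuous and unbounded.

In this work, we obtain both parts from one observation: *the logarithm of the normalizing constant in Bayes' rule is the cost of the agent who has just moved.* That cost is at most the potential, which is decreasing. Since risk is nonnegative, all the weights are therefore bounded by one constant. Bounded weights have a weak limit along a subsequence, and the update formula turns weak convergence into pointwise convergence.

Section 2 reviews earlier proofs and credits the ideas we use. Section 3 defines the algorithm. Section 4 states the theorem and proves the identity behind it. Section 5 compares the proof with the original and tests its hypotheses, and Section 6 concludes. The complete proof of the theorem is in Appendix A.

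## 2 Related work

### 2.1 Best response methods for crowd navigation

Sun et al. (2021) introduced a related sequential update and showed that it lowers the joint collision penalty. For BRNE, Sun et al. (2024) use a Lagrange multiplier to identify each posterior as a best response. They prove descent of the potential for two agents, repeat the argument for $N$ agents, and finish by contradiction. We use their potential, which makes the game an exact potential game in the sense of Monderer and Shapley (1996).

**Limitations of the best response argument.** Descent proves that a sequence of real numbers converges. It does not produce limiting strategies, nor does it show that a profitable deviation at the limit is available to nearby iterates. The original proof relies on both facts without establishing them.

### 2.2 Coordinate ascent variational inference

BRNE is an instance of sequential coordinate ascent variational inference (Blei et al. 2017). The closest result we know is Proposition 4.1 of Arnese and Lacker (2024). On Euclidean space, under integrability conditions and without convexity, it shows that limit points of the iterates are coordinatewise minimizers. Bhattacharya et al. (2023) and Caprio et al. (2026) prove contraction under small-interaction conditions. Baqué et al. (2015) use the Łojasiewicz inequality to prove convergence of a proximal variant for discrete variables with bounded energy.

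**Limitations of the variational inference results.** These results do not cover general risks on a space of trajectories. Arnese and Lacker, for example, work with tightness in Euclidean space, after first developing regularity and moment estimates for the iterates. For BRNE, the bound on the normalizing constant replaces that preparation.

### 2.3 Classical tools

The pattern of descent followed by extraction of a subsequence is standard (Zangwill 1969; Tseng 2001). Theorem 2 below is the Gibbs variational identity, and Sun et al. (2024) already point out the connection with free energy. Summing successive divergences and applying Pinsker's inequality is a device from Csiszár (1975). Testing weak convergence against a kernel is the textbook way to prove that an integral operator is compact. Our contribution is to join these tools through the bound on the normalizing constant.

## 3 The iterative Bayesian update

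### 3.1 Notations and definitions

There are $N$ agents, and the space $\mathcal S$ of trajectories is any measurable space. We write $wp$ for the measure with density $w$ relative to $p$. The Kullback–Leibler divergence is $D(q\Vert p)=\int\log(dq/dp)\,dq$ if $q\ll p$, and $+\infty$ otherwise.

**Definition 1 (Mixed strategy).** A mixed strategy is a probability measure on $\mathcal S$. A profile is a tuple $p=(p_1,\dots,p_N)$ of mixed strategies, and $(q,p_{/i})$ is that profile with $p_i$ replaced by $q$. Agent $i$ has a fixed nominal strategy $p_i'$.

**Definition 2 (Collision risk).** The risk is a measurable function $r:\mathcal S\times\mathcal S\to[0,\infty)$. The expected risk of a trajectory and the joint expected risk are

$$Rp(s)=\int r(s,\xi)\,p(d\xi),\qquad \mathbb E_{q,p}[r]=\int Rp\,dq .$$

Two conventions that are implicit in Sun et al. (2024) are in force.

- **(C1)** The risk is symmetric: $r(s,\xi)=r(\xi,s)$.
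- **(C2)** The nominal expected risk is a real number: for $j\ne i$, we have $Rp_j'(s)<\infty$ for $p_i'$-almost every $s$.

**Remark 1.** The original descent argument uses (C1), and Sun et al. (2021, Definition 5) state it explicitly. Condition (C2) allows unbounded risks, and even allows $\mathbb E_{p_i',p_j'}[r]=\infty$. Section 5 shows that the theorem is false if either convention is dropped.

### 3.2 The update with any number of agents

**Algorithm 1 (BRNE).** Start from $p_i^{[0]}=p_i'$. In round $k=1,2,\dots$, for $i=1,\dots,N$ in order, set $p_i^{[k]}=w_i^{[k]}p_i'$, where

$$w_i^{[k]}=\eta_i^{[k]}\exp\Big(-\sum_{j<i}Rp_j^{[k]}-\sum_{j>i}Rp_j^{[k-1]}\Big)\tag{1}$$

and the constant $\eta_i^{[k]}$ makes the total mass one.

Every step is well defined, by induction. Each earlier weight is bounded by its normalizing constant, so (C2) makes the exponent in (1) finite $p_i'$-almost everywhere. Hence $1\le\eta_i^{[k]}<\infty$.

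## 4 Convergence to mixed strategy Nash equilibrium

### 4.1 Preliminaries on the game

The cost of agent $i$ and the potential are

$$J_i(p)=\sum_{j\ne i}\mathbb E_{p_i,p_j}[r]+D(p_i\Vert p_i'),\qquad
F(p)=\sum_{i=1}^N\Big(\sum_{j<i}\mathbb E_{p_i,p_j}[r]+D(p_i\Vert p_i')\Big).$$

By (C1) and Tonelli's theorem, $\mathbb E_{p_i,p_j}[r]=\mathbb E_{p_j,p_i}[r]$. So for every $i$,

$$F=J_i+(\text{nonnegative terms that do not involve }p_i).\tag{2}$$

**Definition 3 (Global mixed strategy Nash equilibrium).** A profile $p^*$ is a global Nash equilibrium if $J_i(p^*)\le J_i(q,p^*_{/i})$ for every agent $i$ and every mixed strategy $q$.

Besides basic integration theory, we use two textbook facts.

- *Pinsker's inequality:* $\Vert v-w\Vert_{L^1(\mu)}^2\le 2D(v\mu\Vert w\mu)$ for probability measures $v\mu$ and $w\mu$.
- *Weak compactness:* every bounded sequence in a Hilbert space has a weakly convergent subsequence.

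### 4.2 The equilibrium theorem

**Theorem 1** (Sun et al. 2024, Theorem 1). *There is a profile $p^*$ with the following properties.*

*(a) It is a limit point of the iterates $p^{[k]}$: a subsequence converges to it in total variation.*

*(b) For every $\epsilon>0$ there is a $K$ such that $|F(p^{[k]})-F(p^*)|<\epsilon$ for all $k>K$.*

*(c) It is a global Nash equilibrium.*

*Proof.* The proof is in Appendix A. Its only preparation is the following identity.

**Theorem 2.** *Fix an agent $i$ and strategies $p_j$, $j\neq i$, such that $V=\sum_{j\ne i}Rp_j$ is finite $p_i'$-almost everywhere. Let $\hat p=\eta e^{-V}p_i'$ be the normalized posterior. Then, for every mixed strategy $q$,*

$$J_i(q,p_{/i})=D(q\Vert\hat p)+\log\eta .\tag{3}$$

*In particular, $\hat p$ is the unique best response of agent $i$, and its cost is $\log\eta$.*

*Proof.* The measures $\hat p$ and $p_i'$ have the same null sets, so both sides are infinite unless $q\ll p_i'$. In that case, integrate

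$$V+\log\frac{dq}{dp_i'}=\log\frac{dq}{d\hat p}+\log\eta$$

against $q$. Each term has a $q$-integrable negative part, because $V\ge0$ and $x\log x\ge-1$. ∎

**Remark 2.** Statement (b) is the notion of convergence that Sun et al. display in their theorem and invoke throughout their appendix. Statement (a) makes "limit point" precise. As in their definition, "global" means that deviations are unrestricted. It does not mean that the equilibrium is unique or that it minimizes $F$.

The same argument gives their safety guarantee.

**Theorem 3** (Sun et al. 2024, Theorem 4). *The profile $p^*$ satisfies*

$$\sum_{j<i}\mathbb E_{p_i',p_j'}[r]-\sum_{j<i}\mathbb E_{p_i^*,p_j^*}[r]\ \ge\ \sum_i D(p_i^*\Vert p_i').$$

*Proof.* This is also proved in Appendix A.

## 5 Evaluation

### 5.1 Comparison with the original proof

| Task | Sun et al. (2024) | This paper |
|---|---|---|
| The posterior is a best response | Constrained calculus of variations (their Theorems 2 and 3) | Identity (3) |
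| The potential decreases | Two-agent case, then chains of nested sums (their Theorems 5 and 6) | Identity (3), with (2) |
| A limit point exists | Assumed | Identity (3) bounds the weights |
| The limit point is an equilibrium | Contradiction, with continuity assumed | Limit of (1), then identity (3) |

### 5.2 Failure without symmetry

Take four trajectories $a_\sigma,b_\tau$ with $\sigma,\tau=\pm1$. Let $p_1'$ be uniform on the $a_\sigma$, and let $p_2'$ be supported on the $b_\tau$ with $p_2'(b_\tau)\propto e^\tau$. Set

$$r(a_\sigma,b_\tau)=3(1-\sigma\tau),\qquad r(b_\tau,a_\sigma)=3(1+\sigma\tau),$$

and $r=0$ elsewhere. Then (C2) holds and (C1) fails.

Let $y_k$ be the mean of $\tau$ under $p_2^{[k]}$. By (1),

$$y_k=h(y_{k-1}),\qquad h(y)=\tanh(1-3\tanh 3y),\qquad y_0=\tanh 1>\tfrac12 .$$

The function $h$ is decreasing, with $h(\frac12)<-\frac12$ and $h(-\frac12)>\frac12$. Hence $|y_k|>\frac12$ for all $k$. By Theorem 2, which does not use symmetry, an equilibrium must satisfy $y=h(y)$, and this forces $|y|<\frac12$. So no limit point is an equilibrium.

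### 5.3 Failure without finite expected risk

The function $g(x)=1/(1+e^{1/(1+x)})$ is strictly increasing on $[0,\infty)$ with values in $(0,\frac12)$. The sequence $x_0=0$, $x_k=g(x_{k-1})$ therefore increases strictly to a limit $x^*$.

Let $\mathcal S=\{a,b,c\}\cup[0,\infty)$. Take $p_1'$ uniform on $\{a,b,c\}$ and $p_2'$ exponential with rate $1$. For $t\ge0$, set

$$r(a,t)=0,\qquad r(b,t)=t,\qquad r(c,t)=\frac{e^{(1+x^*)t}}{1+t^2}.$$

Extend $r$ by symmetry, and by zero elsewhere. Then (C1) holds and (C2) fails at $c$. The algorithm still runs, with $e^{-\infty}=0$.

If $p_2^{[k-1]}$ is exponential with rate $1+x_{k-1}$, the expected risks of $a,b,c$ are $0$, $1/(1+x_{k-1})$ and $\infty$. Thus $p_1^{[k]}=(1-x_k,x_k,0)$, and $p_2^{[k]}$ is exponential with rate $1+x_k$. By induction this holds for all $k\geq 1$, so the iterates converge in total variation to a profile $p^*$ with $p_1^*(c)=0$.

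However, $Rp_2^*(c)=(1+x^*)\pi/2$ is finite. By Theorem 2, the unique best response to $p_2^*$ gives $c$ positive mass. So $p^*$ is not an equilibrium.

## 6 Conclusion

The equilibrium guarantee for BRNE follows from one identity and one passage to the limit. The normalizing constant in Bayes' rule records the agent's cost, so descent of the potential supplies the compactness that the theorem needs.

The proof can be started from any subsequence of the iterates. Hence every limit point is an equilibrium, and the total variation distance from $p^{[k]}$ to the set of equilibria tends to zero. The distance between consecutive iterates also tends to zero, so the whole sequence converges in total variation whenever there are finitely many equilibria. Total variation convergence of the whole sequence in general would go beyond the original criterion (b), and we do not claim it.

## Appendix A: Proofs

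### Proof for Theorem 1

**Step 1: The weights are uniformly bounded.** Put $U_i^{[k]}=\sum_{j<i}Rp_j^{[k]}$. By the definition of $F$,

$$F(p^{[k]})=\sum_i\int\Big(w_i^{[k]}U_i^{[k]}+w_i^{[k]}\log w_i^{[k]}\Big)\,dp_i'.\tag{4}$$

By (1) and the inequality $ue^{-u}\le1$, both $w_i^{[k]}$ and $w_i^{[k]}U_i^{[k]}$ lie in $[0,\eta_i^{[k]}]$. In particular, $F(p^{[1]})$ is finite.

By (2) and (3), the update of agent $i$ in round $k\ge2$ lowers $F$ by exactly $D(p_i^{[k-1]}\Vert p_i^{[k]})$ and leaves that agent with cost $J_i=\log\eta_i^{[k]}$. Since $0\le J_i\le F$, the values $F(p^{[k]})$ decrease to a finite limit, and

$$D(p_i^{[k-1]}\Vert p_i^{[k]})\to0,\qquad w_i^{[k]}\le\eta_i^{[k]}\le M:=e^{F(p^{[1]})}\quad(k\ge2).\tag{5}$$

**Step 2: The update formula passes to the limit.** By (5), we may let $k\to\infty$ along a subsequence on which, for every $i$, we have $\eta_i^{[k]}\to\eta_i^*$ and $w_i^{[k]}\to w_i^*$ weakly in $L^2(p_i')$. Testing against indicator functions shows that $0\le w_i^*\le M$ and that $p_i^*=w_i^*p_i'$ is a mixed strategy. The preceding weights $w_i^{[k-1]}$ have the same weak limit, because (5) and Pinsker's inequality give

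$$\Vert w_i^{[k]}-w_i^{[k-1]}\Vert_2^2\le M\,\Vert w_i^{[k]}-w_i^{[k-1]}\Vert_1\to0 .$$

The weights are bounded by $M$ and $L^2$ is dense in $L^1$, so both weak limits hold against every integrable test function. For $j\ne i$, condition (C2) says that $r(s,\cdot)\in L^1(p_j')$ for $p_i'$-almost every $s$. For such $s$, both $Rp_j^{[k]}(s)$ and $Rp_j^{[k-1]}(s)$ tend to the finite number $Rp_j^*(s)$.

The right side of (1) therefore converges almost everywhere. It is bounded by $M$, so its pointwise limit is its weak limit:

$$w_i^{[k]}\ \to\ w_i^*=\eta_i^*\exp\Big(-\sum_{j\ne i}Rp_j^*\Big)\qquad p_i'\text{-almost everywhere}.\tag{6}$$

**Step 3: The three conclusions.**

(a) Bounded convergence in (6) gives $\Vert w_i^{[k]}-w_i^*\Vert_1\to0$ along the subsequence.

(b) The integrands in (4) are uniformly bounded by Step 1. By Step 2, they converge almost everywhere to the corresponding integrands for $p^*$. So $F(p^{[k]})\to F(p^*)$ along the subsequence, and by monotonicity along the whole sequence.

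(c) Equation (6) says that $p_i^*$ is the posterior of agent $i$ given $p_{/i}^*$. By Theorem 2, it is a best response among all mixed strategies. ∎

### Proof for Theorem 3

Since $D(p_i'\Vert p_i')=0$ and $F(p^*)$ is finite, the claim is equivalent to $F(p^*)\le F(p^{[0]})$. This is trivial if $F(p^{[0]})=\infty$. Otherwise the descent in Step 1 applies to round 1 as well, and the claim follows from Theorem 1(b). ∎
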